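# Sharp Scalability Limits for Substructured Two-Level Schwarz Methods with Local Coarse Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectral two-level substructured (S2S) method of Ciaramella and Vanzan, a parallel Schwarz step is followed by a Galerkin correction posed on the interfaces. An inexpensive coarse space consists of the first Laplace–Beltrami eigenfunctions of each interface, with restriction in the $L^2$ inner product. For two rectangular subdomains, the convergence factor decays exponentially in the number of these functions.

In this paper, we determine how much of this behavior survives for many subdomains. We treat the Laplace equation, at the continuous level, on a cylinder cut into a chain of $N$ subdomains with generous overlap and uniformly Lipschitz interfaces. We use one smoothing step and $2m+1$ eigenfunctions per interface. For $m$ and $N$ above fixed thresholds, the worst-case convergence factor has the exact order $\log(1+N/m)+N/m^2$. Convergence on all such chains therefore requires $m$ to grow linearly with $N$. We also show that GMRES can stall for a number of iterations proportional to $N/(m+\log N)$. One additional coarse function per interface, adapted to the geometry, reduces the convergence factor to $O(1/m)$ for every $N$.

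## 1. Introduction

Let $Av=b$ be the interface form of an elliptic problem, where $A=I-G$ and $G$ is the iteration operator of the parallel Schwarz method. A coarse space $V_c$, with prolongation $P$, restriction $R$ and coarse matrix $A_c=RAP$, leads to the two-level operator

$$T=(I-PA_c^{-1}RA)G. \tag{1.1}$$

This is the S2S method of Ciaramella and Vanzan [3] with one smoothing step. Their framework admits arbitrary coarse functions and an arbitrary inner product in the definition of $R$. They suggest Laplace–Beltrami eigenfunctions as cheap local coarse functions, and they compute with the $L^2$ inner product. We ask whether these choices keep $\rho(T)$ below one as the number of subdomains grows.

The related literature falls into three groups.

- The first concerns global coarse spaces that are optimal in a norm. See [14] for symmetric problems and [9, 11] for nonsymmetric ones.
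- The second concerns local coarse spaces in volume. The SHEM preconditioner [6] extends interface eigenfunctions harmonically and uses the Galerkin projection of the elliptic form. Its condition number is bounded independently of the number of subdomains.
- The third, and the closest to this work, concerns local coarse spaces for (1.1). In [3, Section 4.3], $\rho(T)$ is computed for two subdomains whose local operators share an orthonormal eigenbasis. Coarse interface grids are studied in [4], and parallel implementations in [2].

We know of no earlier bound for (1.1), upper or lower, that gives the dependence on the number of subdomains for the Laplacian with curved interfaces.

We obtain such bounds for the chains defined in Section 2. Their interfaces are graphs of slope at most $\sigma$, where $\sigma\in(0,1]$ is fixed and may be as small as one likes. Let $\rho^*(N,m)$ be the supremum of $\rho(T)$ over all chains of $N$ subdomains, with $2m+1$ Laplace–Beltrami eigenfunctions per interface and $L^2$ restriction. Our main result, Theorem 5.6, is

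$$\rho^*(N,m)\asymp \log\Big(1+\frac Nm\Big)+\frac N{m^2}\qquad(m\ge m_0,\ N\ge N_0).$$

If $N/m\to\infty$ and $N\le m^2$, then more precisely $\rho^*(N,m)\sim\pi^{-1}\log(N/m)$. For comparison, straight interfaces give $\rho(T)\le 2e^{-\pi(m+1)}$, and the one-level method converges on every chain.

Three further results delimit the phenomenon.

1. The logarithmic lower bound holds for any local coarse functions that are chosen before the interface shapes and have a fixed minimal approximation property (Theorem 5.3).
2. With the Laplace–Beltrami space, a fixed tolerance below $1/5$ and $\log N\le m\le N/\log N$, the worst-case GMRES iteration count has order $N/m$ for large $N$ (Theorems 6.1 and 6.2).
3. For $m\geq m_0$, one additional local function per interface gives $\rho(T)\le C/m$ for all $N$ (Theorem 4.4).

The cause is a loss of flux conservation. Seen from a distance, a jagged Dirichlet boundary acts like a straight one displaced from its mean position. This displacement is the protrusion height of fluid mechanics [10]. The $L^2$ projection ignores it, so the coarse problem can alter the flux by a relative amount of order $1/m$ in each overlap. These errors multiply along the chain. The remedy of Theorem 4.4 is in the spirit of the order conditions for multigrid transfer operators [7].

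Section 2 defines the chains and Section 3 the coarse spaces. Section 4 reduces the spectrum of $T$ to the zeros of a scalar function and derives the upper bounds. Section 5 constructs chains that attain them. Krylov acceleration is treated in Section 6, and Section 7 contains our conclusions. The Appendix transfers a divergent example to a planar rectangle with Dirichlet conditions.

## 2. The substructured Schwarz method on a chain of subdomains

Let $\mathbb T=\mathbb R/\mathbb Z$ and $N\ge2$. We consider the Laplacian on $\Omega=(0,N)\times\mathbb T$ with homogeneous Dirichlet conditions. Fix $\sigma\in(0,1]$. A *chain* is a family of interfaces

$$\Gamma_j^-=\{x=j-\tfrac12+\phi_j^-(y)\},\qquad \Gamma_j^+=\{x=j+\phi_j^+(y)\},\qquad j=1,\dots,N-1,$$

with $|\phi_j^\pm|\le\frac1{16}$ and $\operatorname{Lip}\phi_j^\pm\le\sigma$. An interface is *straight* if its function $\phi$ vanishes. Put $\Gamma_0^-=\{x=0\}$ and $\Gamma_N^+=\{x=N\}$. The subdomain $\Omega_j$ lies between $\Gamma_{j-1}^-$ and $\Gamma_j^+$. The overlap $O_j=\Omega_j\cap\Omega_{j+1}$ lies between $\Gamma_j^-$ and $\Gamma_j^+$.

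The positive constants $c,C$, those implicit in $O(\cdot)$ and $\asymp$, and the thresholds $m_0,N_0$ depend only on $\sigma$. The thresholds will be enlarged finitely many times.

We use the following theorem [5, 8]. In a bounded Lipschitz domain, harmonic measure has a density in $L^2$ of the boundary. Its norm is bounded in terms of the Lipschitz character, the diameter and the distance of the pole from the boundary.

The map $(x,y)\mapsto e^{2\pi(x-j+iy)}$ sends $\Omega_j$ and $O_j$ to uniformly Lipschitz planar domains. Hence, if $D$ is one of these sets, the Poisson integral $u$ of $g\in L^2(\partial D)$ satisfies

$$|u|+|\nabla u|\le C\|g\|_{L^2(\partial D)}\quad\text{at distance at least }\tfrac1{16}\text{ from }\partial D. \tag{2.1}$$

Let $X=\bigoplus_{j=1}^{N-1}L^2(\partial O_j)$, with arclength measure and complex scalars. Given $g\in X$, let $u_j$ be the Poisson integral in $\Omega_j$ with data $g$ on the interfaces and $0$ on $\partial\Omega$. The substructured Schwarz operator of [3] is

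$$Gg=u_j\ \text{ on }\Gamma_j^-,\qquad Gg=u_{j+1}\ \text{ on }\Gamma_j^+.$$

By (2.1), $\|G\|\le C$ and $G$ maps $X$ boundedly into Lipschitz functions. Thus $G$ is compact, and the maximum principle gives $\rho(G)<1$.

## 3. S2S with local coarse spaces

A *local coarse space* $V_c\subset X$ is a direct sum of finite-dimensional spaces, one on each interface, each spanned by real functions. We take $R=P^*$ in the inner product of $X$. Let $\Pi$ be the orthogonal projection onto $V_c$, and let $Q=I-\Pi$. We say that $V_c$ has *resolution* $m$ if

$$\|Qf\|_{L^2(\Gamma)}\le m^{-1}\operatorname{Lip}_\Gamma f \tag{3.1}$$

for every interface $\Gamma$ and every $f$ that is Lipschitz in arclength. Such a space contains the constants on each interface.

The *Laplace–Beltrami space* $\mathcal V_m$ is spanned by the first $2m+1$ eigenfunctions of each interface. It consists of the trigonometric polynomials of degree at most $m$ in normalized arclength. Since $|\Gamma|\le\sqrt2$, Parseval's identity shows that $\mathcal V_m$ has resolution $m$.

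Throughout, $t$ is a complex parameter and

$$s=1-t,\qquad L(t)=I-(I-sQ)G=I-\Pi G-tQG.$$

The next identity is familiar from two-grid methods for equations of the second kind [1].

**Lemma 3.1 (Factorization of the two-level operator).** *The matrix $A_c$ is invertible if and only if $L(0)$ is. In that case $T=L(0)^{-1}QG$ is compact and $I-tT=L(0)^{-1}L(t)$.*

*Proof.* The equation $L(0)v=0$ means that $v\in V_c$ and $\Pi Av=0$. With the Fredholm alternative, this gives the first claim. If $v=Te$, then $v-Ge\in V_c$ and $RAv=0$. Hence $Qv=QGe$ and $\Pi v=\Pi Gv$. Adding these equations gives $L(0)v=QGe$. ∎

**Example 3.2.** Let all interfaces be straight and $V_c=\mathcal V_m$. The Fourier modes in $y$ decouple and $T=QG$. On the mode $e^{2\pi iny}$, the matrix of $G$ is nonnegative with row sums at most $2e^{-\pi|n|}$. Thus $\rho(T)\le2e^{-\pi(m+1)}$ for every $N$, in line with [3, Section 4.3].

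## 4. Convergence analysis

In this section the chain is arbitrary and $V_c$ is a local coarse space of resolution $m$. We set

$$q=\max_\Gamma\|Qx\|_{L^2(\Gamma)}\le 1/m,$$

where $x$ stands for the trace of the first coordinate.

### 4.1. A scalar characteristic function

Given $(g,z)\in X\times\mathbb C$, define $u_j$ as in Section 2, except that $u_N=z$ on $\{x=N\}$. For a function $u$, let $\bar u(x)$ be its mean in $y$, and let $\tilde u=u-\bar u$.

The function $\bar u_j$ is affine, and we extend it affinely to $\mathbb R$. Its slope $F_j$ is the *flux* of $u_j$. Put $d_j=u_{j+1}-u_j$ on $O_j$ and $\bar d_j=\bar u_{j+1}-\bar u_j$.

The band $\mathcal B_j=\{j-\frac38\le x\le j-\frac18\}\subset O_j$ has distance at least $\frac1{16}$ from all interfaces. Let $\zeta_j(x)$ be translates of one smooth step function, rising from $0$ to $1$ inside $\mathcal B_j$. We glue the functions $u_j$ by setting $U=u_j+\zeta_jd_j$ on $\mathcal B_j$, and $U=u_j$ on the $j$th component of $\Omega\setminus\bigcup_i\mathcal B_i$.

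For data $f\in X$ and $\alpha\in\mathbb C$, we consider the shooting problem of finding $(g,z)$ such that

$$g=U-sQU+f\ \text{ on the interfaces},\qquad F_1=\alpha. \tag{4.1}$$

When $z=0$, the first equation is $L(t)g=f$.

We now collect identities and estimates for solutions of (4.1). First,

$$d_j=\pm(sQU-f)\ \text{ on }\Gamma_j^\pm,\qquad QU=\begin{cases}F_j\,Qx+Q\tilde U&\text{on }\Gamma_j^-,\\ F_{j+1}\,Qx+Q\tilde U&\text{on }\Gamma_j^+.\end{cases} \tag{4.2}$$

By (2.1), the flux of a Poisson integral $d$ in $O_j$ is a bounded functional of its boundary values. It therefore equals $\int_{\Gamma_j^+}d\,w_j-\int_{\Gamma_j^-}d\,w_j$ for a real function $w_j$ with $\|w_j\|_{L^2(\partial O_j)}\le C$.

Let $h_j$ be harmonic in $O_j$, equal to $0$ on $\Gamma_j^-$ and to $1$ on $\Gamma_j^+$. For Lipschitz data, the flux of $d$ is

$$\int_{O_j}\nabla d\cdot\nabla\zeta_j=\int_{O_j}\nabla d\cdot\nabla h_j.$$

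Thus $w_j=\pm\partial_nh_j$ on $\Gamma_j^\pm$. From (4.2) we get

$$F_{j+1}-F_j=\int_{\partial O_j}(sQU-f)\,w_j. \tag{4.3}$$

Summing the increments of the means gives

$$\bar u_j(j)=\sum_{i\le j}F_i+\sum_{i<j}\bar d_i(i),\qquad z=\bar u_N(N). \tag{4.4}$$

Let $D_j=\|d_j\|_{L^2(\partial O_j)}$ and $\tilde D_j=\|\tilde d_j\|_{C^1(\mathcal B_j)}$. Estimate (2.1) implies

$$|F_{j+1}-F_j|+|\bar d_j(j)|+\tilde D_j\le CD_j. \tag{4.5}$$

Finally, $\tilde U$ vanishes on $\partial\Omega$ and

$$\Delta\tilde U=\sum_l(2\zeta_l'\partial_x\tilde d_l+\zeta_l''\tilde d_l).$$

For $n\ne0$, the Dirichlet Green function of $-\partial_x^2+(2\pi n)^2$ on $(0,N)$ is at most $e^{-2\pi|n||x-x'|}/(4\pi|n|)$. Its $x$-derivative has modulus at most $e^{-2\pi|n||x-x'|}$. The interfaces stay away from the bands, so summing over $n\neq0$ yields

$$\sup_{\partial O_j}\big(|\tilde U|+|\nabla\tilde U|\big)\le C\sum_l4^{-|j-l|}\tilde D_l. \tag{4.6}$$

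**Lemma 4.1 (Well posedness of the shooting problem).** *There is a constant $c_0>0$ such that (4.1) has a unique solution whenever $|s|\le c_0m$. The solution operator is analytic in $t$, and for all $j,l$,*

$$D_l\le C\,2^{|j-l|}\big(q|s||F_j|+\|f\|\big). \tag{4.7}$$

*Proof.* By (3.1), (4.2), (4.5) and (4.6), any solution satisfies

$$D_l\le C|s|\Big(q(|F_l|+|F_{l+1}|)+\frac1m\sum_i4^{-|l-i|}D_i\Big)+\|f\|.$$

Fix $j$ and let $M=\max_l2^{-|j-l|}D_l$. The sum above is at most $3\cdot2^{|j-l|}M$. By (4.5), $|F_l|+|F_{l+1}|\le2|F_j|+C2^{|j-l|}M$. Hence

$$M\le Cq|s||F_j|+Cc_0M+\|f\|,$$

which gives (4.7) if $c_0$ is small.

If $f=0$ and $\alpha=0$, then (4.7) with $j=1$ shows that all $d_l$ vanish. By (4.4)–(4.6), so do all $F_l$, $z$, $U$ and hence $g$. The operator of (4.1) on $X\times\mathbb C$ is the identity plus a compact operator, and it is affine in $t$. The Fredholm alternative completes the proof. ∎

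From now on, $g(t)$, $F_j(t)$ and $Z(t)$ denote the interface values, the fluxes and the end value $z$ of the solution with $f=0$ and $\alpha=1$. They are real for real $t$. We will decrease $c_0$ finitely many times, and we take $m_0>3/c_0$.

**Lemma 4.2 (Characteristic function).** *Let $m\ge m_0$. Then $A_c$ is invertible, $Z(0)>0$ and $Z(1)=N$. For $|s|\le c_0m$ the following hold.*

*(a) $Z(t)=0$ if and only if $t\neq0$ and $1/t$ is an eigenvalue of $T$. In that case $g(t)$ is an eigenvector.*

*(b) $Z=\sum_{j=1}^NF_j(1+\epsilon_j)$, where $|\epsilon_j|\le Cq|s|\le\frac12$. If all $\Gamma_j^+$ are straight, then $\bar d_j(j)=0$ for all $j$ and $Z=\sum_jF_j$.*

*(c) $|F_{j+1}/F_j-1|\le Cq|s|\le\frac12$. Moreover, $F_{j+1}/F_j=1+a_js+O(|s|^2/m^2)$, where $a_j=O(1/m)$ is real and independent of $t$.*

*(d) If $Qw_j=0$, then $F_{j+1}=F_j$. This holds in particular when both sides of $O_j$ are straight.*

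*Proof.* By (4.7), $D_j\le Cq|s||F_j|$. With (4.4) and (4.5), this gives the first claims in (b) and (c). If $\Gamma_j^+$ is straight, then $\bar d_j(j)$ is the mean of $sQU$ on it, which is zero.

For the second claim in (c), insert (4.2) into (4.3) and set $a_j=\int_{\partial O_j}(Qx)w_j$. This gives

$$F_{j+1}-F_j=sa_jF_j+s(F_{j+1}-F_j)\int_{\Gamma_j^+}(Qx)w_j+s\int_{\partial O_j}(Q\tilde U)w_j.$$

The last two terms are $O(|s|^2m^{-2}|F_j|)$ by (3.1) and (4.5)–(4.7).

Claim (d) follows from (4.3) because $Q$ is self-adjoint. On a straight overlap $w_j=2$.

If $Z(t)=0$, then $g(t)$ is a nonzero element of $\ker L(t)$. Conversely, by uniqueness, a nonzero $g\in\ker L(t)$ makes $(g,0)$ a nonzero multiple of $(g(t),Z(t))$. Thus $L(t)$ is singular exactly when $Z(t)=0$. At $t=0$ all terms in (b) are positive, and at $t=1$ they all equal one. Lemma 3.1 now gives the invertibility of $A_c$ and claim (a). ∎

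### 4.2. Upper bounds

By $\log F_j$ we always mean the sum of the principal logarithms of the ratios $F_{i+1}/F_i$ over $i<j$.

**Theorem 4.3 (Upper bound for local coarse spaces).** *For every chain and every local coarse space of resolution $m\ge m_0$,*

$$\rho(T)\le C\big(\log(1+N/m)+N/m^2\big).$$

*If $N/m\to\infty$ with $N\le m^2$, then $\rho(T)\le(\pi^{-1}+o(1))\log(N/m)$, uniformly over chains and coarse spaces.*

*Proof.* By Lemma 4.2(b) and (c), there is $c_1\in(0,c_0]$ such that all terms of $Z$ have positive real part when $|s|\le c_1m/N$. If $N\le c_1m/2$, this disc contains $\{|t|\le c_1m/(2N)\}$. Then $\rho(T)\le CN/m$, which proves the claim in this range.

Now let $N>c_1m/2$. On $|t|\le1$, the analytic function

$$\log\frac{F_{j+1}(t)}{F_j(t)}-s\log\frac{F_{j+1}(0)}{F_j(0)}$$

is $O(m^{-2})$ by Lemma 4.2(c), and it vanishes at $t=0$. By the Schwarz lemma it is $O(|t|m^{-2})$.

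Put $\psi=\max_i\log F_i(0)$ and $y_j=\psi-\log F_j(0)\ge0$. Then

$$e^{-s\psi}Z(t)=\sum_{j=1}^Ne^{-y_j+ty_j+\eta_j},\qquad|\eta_j|\le\eta:=C\Big(\frac1m+\frac{|t|N}{m^2}\Big). \tag{4.8}$$

Since $|y_{j+1}-y_j|\le C/m$ and $N>c_1m/2$, at least $cm$ indices have $y_j\le1$.

Fix $\gamma\in(0,1]$ and let $Y=\log(C_1N/(\gamma m))$, where $C_1$ is large enough that $Y\ge\pi$. Suppose that

$$|t|Y/2+\eta\le\pi/2-\gamma. \tag{4.9}$$

Then $|t|<1$. Multiply (4.8) by $e^{-iY\operatorname{Im}t/2}$.

The terms with $y_j\le Y$ now have argument at most $\pi/2-\gamma$ in absolute value, and modulus at least $ce^{-y_j}$. Their real parts add up to at least $c\gamma m$. The other terms have total modulus at most

$$Ne^{-(1-|t|)Y+\eta}\le C\gamma m/C_1.$$

For large $C_1$ we conclude that $Z(t)\neq0$.

Hence (4.9) fails at the reciprocal of every nonzero eigenvalue, and

$$\rho(T)\le\frac{\log(C_1N/(\gamma m))+CN/m^2}{\pi-2\gamma-C/m}.$$

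The choice $\gamma=1$ proves the first claim. The choice $\gamma=1/\log(N/m)$ proves the second, since $m\geq N/m\to\infty$ in that regime. ∎

**Theorem 4.4 (Scalability with one additional function).** *Let $V_c$ be a local coarse space of resolution $m\ge m_0$. Assume that $V_c$ contains the trace of $x$ on every interface, or that it contains $w_j$ for every $j$. Then $\rho(T)\le C/m$ for all $N$.*

*Proof.* In the first case $q=0$, and in the second $Qw_j=0$ for all $j$. By Lemma 4.2(c) or (d), all fluxes equal one. Lemma 4.2(b) then gives $\operatorname{Re}Z\ge N/2$ for $|s|\le c_0m$. Thus $\rho(T)\le1/(c_0m-1)$. ∎

Either assumption is met by adding one function per interface to $\mathcal V_m$. The function $w_j$ requires one Dirichlet solve in $O_j$.

## 5. Construction of slow and divergent chains

### 5.1. Sawtooth overlaps

For an integer $k\ge4$, let

$$\phi_k(y)=\frac\sigma k\Big(\operatorname{dist}(ky,\mathbb Z)-\frac14\Big).$$

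This function is even, has period $1/k$ and has mean zero. An overlap has *type* $(k,-)$ if $\phi_j^-=\phi_k$ and $\phi_j^+=0$. It has *type* $(k,+)$ if $\phi_j^-=0$ and $\phi_j^+=\phi_k$.

On these interfaces, arclength is a constant multiple of $dy$. So $\mathcal V_m$ consists of trigonometric polynomials in $y$, and for this space $\Pi\phi_k=0$ when $k>m$.

Let $e$ be harmonic in such an overlap, equal to $\phi_k$ on the jagged side and to $0$ on the straight side. Define

$$b_k=2\int_{O_j}|\nabla e|^2.$$

The two types are mirror images up to a shift in $y$, so they have the same $b_k$.

**Lemma 5.1 (Flux defect of a sawtooth).** *We have $b_k\asymp1/k$. Suppose that each overlap is straight or of a type $(k_j,\pm)$ with $k_j\ge k$, and that $V_c$ has resolution $m\geq m_0$. Put*

$$\delta=e^{-k/4}+\max_j\|\Pi\phi_{k_j}\|,$$

*where the norms are taken on the jagged interfaces. Then, for $|s|\le c_0m$,*

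$$1+b_{k_j}s+O(|s|\delta)=\begin{cases}F_{j+1}/F_j&\text{for type }(k_j,-),\\ F_j/F_{j+1}&\text{for type }(k_j,+).\end{cases} \tag{5.1}$$

*Proof.* Consider type $(k,-)$. The shear $x'=x-j+\frac12-\phi_k(y)$ changes Dirichlet energies by at most a factor of $3$. After this shear and extension by zero, $e$ is an $H^1$ function on $\{x'>0\}$ with trace $\phi_k$. Its energy is at least

$$2\pi\sum_n|n||\hat\phi_k(n)|^2\ge2\pi k\|\phi_k\|_{L^2(\mathbb T)}^2=\frac{\pi\sigma^2}{24k}.$$

The competitor $\phi_k(y)(1-kx')_+$ has energy $O(1/k)$. Hence $b_k\asymp1/k$.

For both types, $h_j=2(x-j+\frac12-e)$. Also $\int_{O_j}\partial_xe=0$, because $\phi_k$ has mean zero. The flux of $e$ is therefore $\int\nabla e\cdot\nabla h_j=-b_k$.

The function $e$ is bounded by one and contains only frequencies in $k\mathbb Z$. The band $\mathcal B_j$ lies at distance $\frac1{16}$ inside a straight cylinder where $e$ is harmonic. Separation of variables gives

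$$\|\tilde e\|_{C^1(\mathcal B_j)}\le Cke^{-\pi k/8}\le Ce^{-k/4}.$$

Define $r_j$ by

- $d_j=-sF_je+r_j$ for type $(k_j,-)$,
- $d_j=sF_{j+1}e+r_j$ for type $(k_j,+)$,
- $d_j=r_j$ for a straight overlap.

On a jagged side $Qx=\phi_{k_j}-\Pi\phi_{k_j}$, and on a straight side $Qx=0$. So (4.2), (4.6) and (2.1) give

$$\|r_j\|_{L^2(\partial O_j)}+\tilde D_j\le C|s|\Big(\delta|F_j|+\frac1m\sum_l4^{-|j-l|}\tilde D_l\Big).$$

By Lemma 4.2(c), $|F_l|\le2^{|j-l|}|F_j|$. Therefore $M=\max_l2^{-|j-l|}\tilde D_l$ satisfies $M\le C|s|\delta|F_j|+Cc_0M$. For small $c_0$ it follows that $M$ and $\|r_j\|_{L^2(\partial O_j)}$ are $O(|s|\delta|F_j|)$. Taking fluxes in the definition of $r_j$ proves (5.1). ∎

### 5.2. Identical overlaps

**Lemma 5.2 (Eigenvalues of a uniform chain).** *Let $m\ge m_0$, $N\ge N_0$, $V_c=\mathcal V_m$ and $k=m+\lceil40\log N\rceil$. Give all overlaps the type $(k,-)$, and put $b=b_k$ and $\tau=1+bs$. Let $\omega\ne1$ be an $N$th root of unity with $|\omega-1|\le c_0mb/2$. Then $Z$ has a zero at which $|\tau-\omega|<N^{-2}$ and $F_j=\omega^{j-1}+O(1/N)$ for all $j$. Moreover,*

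$$\rho(T)\ge c\min\{1,N/m\}. \tag{5.2}$$

*Proof.* On the disc $|\tau-\omega|\le N^{-2}$ we have $|s|\le c_0m$. Hence $|s|\delta\le Cke^{-k/4}\le CN^{-5}$. By (5.1), $F_j=\tau^{j-1}+O(N^{-4})$. Lemma 4.2(b) gives

$$Z=\frac{\tau^N-1}{\tau-1}+O(N^{-3}).$$

The fraction vanishes at $\omega$ and has modulus at least $1/(4N)$ on the boundary of the disc. Rouché's theorem provides the zero.

Since $mb\ge c/\log N$, the root $\omega=e^{2\pi i/N}$ is admissible for $N\ge N_0$. The corresponding zero has $|t|\le1+Ck/N\le C(1+m/N)$, which gives (5.2). ∎

### 5.3. Arbitrary prescribed coarse functions

We now allow general coarse functions of $y$, provided that they are fixed before the chain is chosen. Examples are Fourier modes and, at sufficiently high resolution, piecewise polynomials on a coarse grid.

**Theorem 5.3 (Lower bound for prescribed coarse functions).** *Let $E_j^\pm\subset L^2(\mathbb T)$, $1\le j<N$, be spaces spanned by at most $\nu$ real functions each. Assume that*

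$$\operatorname{dist}_{L^2(\mathbb T)}(f,E_j^\pm)\le\frac{\operatorname{Lip}f}{2m_0}\quad\text{for all Lipschitz }f.$$

*Use $E_j^\pm$ as the coarse space on $\Gamma_j^\pm$, parametrized by $y$. Then there is a chain of straight and sawtooth overlaps for which*

$$\rho(T)\ge\big(\pi^{-1}-o(1)\big)\log(N/\nu)\qquad\text{as }N/\nu\to\infty.$$

*The term $o(1)$ is uniform in $\nu$ and in the spaces.*

*Proof.* The assumption implies resolution $m_0$ on every chain. Put $\ell=\log(N/\nu)$ and $k=\lceil\nu\ell^4\rceil$.

*Choice of the teeth.* Let $\Pi_j$ be the orthogonal projection of $L^2(\mathbb T)$ onto $E_j^+$. For each integer $n\ne0$, the inequalities of Bessel and Cauchy–Schwarz give

$$\frac1k\sum_{l=k}^{2k-1}\|\Pi_je^{2\pi inly}\|\le\sqrt{\nu/k}\le\ell^{-2}.$$

The function $\operatorname{dist}(y,\mathbb Z)-\frac14$ has mean zero and an absolutely convergent Fourier series. Hence some $k_j\in[k,2k)$ satisfies $\|\Pi_j\phi_{k_j}\|\le C/(k\ell^2)$.

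*Choice of the chain.* Let

$$\beta_j=\sum_{i<j}b_{k_i}\asymp\frac{j-1}k,\qquad H=\sum_{j\le N}e^{-\beta_j}\asymp k.$$

Let $n$ be the first index with $Ne^{-\beta_n}\le H$. It exists for large $\ell$, because $\beta_N\ge cN/k$. Moreover,

$$\beta:=\beta_n=\log(N/H)+O(1/k)=(1+o(1))\ell,\qquad n\le Ck\ell=o(N).$$

Give $O_j$ the type $(k_j,+)$ for $j<n$, and make all other overlaps straight. Then $q\le C/k$ and $\delta\le C/(k\ell^2)$.

*Location of a zero.* For $|t|\le1$ and $j\le n$, formula (5.1) gives

$$\log F_j=-s\beta_j+O(n\delta+n/k^2)=-s\beta_j+O(1/\ell).$$

For $j>n$ we have $F_j=F_n$ by Lemma 4.2(d).

Set $t=\xi/\beta$ with $|\xi|\le4$. We have $\sum_j\beta_je^{-\beta_j}\le Ck$ and $\sum_{j>n}e^{-\beta_j}\le Cke^{-\beta}$. Therefore

$$\sum_{j\le n}e^{-\beta_j}e^{\xi\beta_j/\beta}=H(1+o(1)),\qquad(N-n)e^{-\beta}e^\xi=He^\xi(1+o(1)).$$

The moduli of all these terms add up to $O(H)$. So Lemma 4.2(b) gives $Z(\xi/\beta)/H=1+e^\xi+o(1)$, uniformly for $|\xi|\le4$. By Rouché's theorem, $Z$ vanishes at some $\xi=i\pi+o(1)$. The corresponding eigenvalue has modulus $\beta/|\xi|$. ∎

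**Remark 5.4.** The interfaces of this chain are images of straight ones under the map

$$(x,y)\mapsto\Big(x+\sum_{j<n}(1-4|x-j|)_+\,\phi_{k_j}(y),\ y\Big).$$

Pulling back by this map leaves the coarse projection unchanged. It turns the Laplacian into a uniformly elliptic operator $\operatorname{div}(K\nabla\cdot)$, with $K$ symmetric and $\|K-I\|_\infty\le C\sigma$. Theorem 5.3 thus also holds for straight interfaces and nearly constant coefficients, when the coarse functions are chosen independently of the coefficient. In that form, the coarse space already contains the trace of $x$.

### 5.4. Linear growth and the worst-case convergence factor

To obtain faster growth, we combine two tooth sizes. Their flux defects cancel at $t=0$, but the derivatives in $t$ do not.

**Theorem 5.5 (Linear growth of the convergence factor).** *Let $m\ge m_0$, $N\ge Cm^2$ and $V_c=\mathcal V_m$. There is a chain with $\rho(T)\ge cN/m^2$. Its overlaps have at most three shapes, which do not depend on $N$.*

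*Proof.* Let $k=2m+1$ and $b=b_k$. By Lemma 5.1, there is a multiple $k'\le Ck$ of $k$ with $b':=b_{k'}\le b/2$. Let $n=\lfloor N/4\rfloor$ and $0\le p\le n$. From left to right, take

- $n-1$ straight overlaps,
- $n$ overlaps of type $(k',+)$,
- $p$ overlaps of type $(k,-)$,
- straight overlaps up to the end of the chain.

By (5.1), the function $\Phi(t)=\log F_N(t)$ satisfies

$$\Phi(t)=p\log(1+bs)-n\log(1+b's)+O(Ne^{-k/4}),\qquad|t|\le1. \tag{5.3}$$

*Choice of $p$.* For $m\geq m_0$, (5.3) shows that $\Phi(0)<0$ when $p=0$ and $\Phi(0)>0$ when $p=n$. We claim that increasing $p$ by one changes $\Phi(0)$ by $O(1/k)$.

By uniqueness in Lemma 4.1, $g(t)$ has period $1/k$ in $y$. Since $g(0)=\Pi U\in\mathcal V_m$ and $k>m$, the function $g(0)$ is constant on each interface. Thus, at $t=0$, we have $u_j=\text{const}+F_jv_j$. Here $v_j$ is the harmonic function in $\Omega_j$ that vanishes on the left boundary, is constant on the right boundary and has flux one.

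Let $[v]_j$ be the mean of $v$ on $\Gamma_j^+$ minus its mean on $\Gamma_j^-$. By (4.2), $[d_j]_j=0$, that is,

$$F_j(0)\,[v_j]_j=F_{j+1}(0)\,[v_{j+1}]_j.$$

Both brackets are positive by the maximum principle. So $F_{j+1}(0)/F_j(0)$ depends only on $\Omega_j$ and $\Omega_{j+1}$. Changing one overlap affects at most three of these ratios, and each is $1+O(1/k)$. This proves the claim. We fix $p$ with $\Phi(0)=O(1/k)$.

*Behavior of $\Phi$ near zero.* By (5.3), this choice gives $pb=nb'+O(N/k^2)$. We also have

$$\log(1+bs)-s\log(1+b)=\tfrac12b^2st+O(b^3),$$

and likewise for $b'$. It follows that

$$\Phi(t)=s\Phi(0)+\Lambda st+O(N/k^3),\qquad\Lambda:=\tfrac12nb'(b-b')\asymp N/k^2.$$

The remainder is analytic and vanishes at $t=0$, so it is $O(|t|N/k^3)$. For $t=\xi/\Lambda$ with $|\xi|\le4$, we obtain

$$\Phi(t)=\xi+O(1/k+1/\Lambda).$$

*Location of a zero.* The first $n$ fluxes equal $1$. The last $n_1=N-2n-p+1$ fluxes equal $e^{\Phi(t)}$, and $n\le n_1\le3n$.

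We may assume $\Lambda\ge8$, so that $\operatorname{Re}s\ge\frac12$. By (5.1), the moduli of the remaining fluxes decrease by a factor of at least $1+c/k$ per step as $j$ approaches $2n$ from either side. Their sum is $O(k)$. Lemma 4.2(b) now yields

$$Z(\xi/\Lambda)/n_1=n/n_1+e^\xi+O(1/k+1/\Lambda).$$

The main term vanishes at $\xi_0=i\pi+\log(n/n_1)$, where $|\xi_0|<3.5$. Its modulus is at least $1/10$ on the circle $|\xi-\xi_0|=\frac12$. If $m_0$ and $N/m^2$ are large enough, Rouché's theorem gives a zero with $|\xi|<4$. Hence $\rho(T)\ge\Lambda/4$. ∎

We can now state the main result.

**Theorem 5.6 (Worst-case convergence factor).** *Let $\rho^*(N,m)$ be the supremum of $\rho(T)$ over all chains of $N$ subdomains, with $V_c=\mathcal V_m$. For $m\ge m_0$ and $N\ge N_0$,*

$$\rho^*(N,m)\asymp\log\Big(1+\frac Nm\Big)+\frac N{m^2}.$$

*If $N/m\to\infty$ with $N\le m^2$, then $\rho^*(N,m)=(\pi^{-1}+o(1))\log(N/m)$.*

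*Proof.* The upper bounds are Theorem 4.3.

Theorem 5.3 applies to $\mathcal V_m$ with $\nu=2m+1$, because its chain has only straight and sawtooth interfaces. It gives the asymptotic formula, and it gives $\rho^*\ge c\log(1+N/m)$ when $N/m$ exceeds a constant. For smaller $N/m$, the same bound follows from (5.2).

The bound $\rho^*\ge cN/m^2$ is Theorem 5.5 when $N\ge Cm^2$. Otherwise $N/m^2\le C\min\{1,N/m\}$, and (5.2) applies again. ∎

In particular, above the thresholds, $m\ge cN$ is necessary and $m\ge CN$ is sufficient for convergence on every chain.

## 6. Krylov acceleration

When S2S is used as a left preconditioner, the preconditioned operator is $I-T$. After $n$ steps of GMRES, the initial error and the initial preconditioned residual have been multiplied by $p(T)$, where $\deg p\le n$ and $p(1)=1$.

**Theorem 6.1 (Stagnation of GMRES).** *Let $m\ge m_0$, $N\ge N_0$ and $V_c=\mathcal V_m$, and take the chain of Lemma 5.2. There is a real $r\in X\setminus\{0\}$ such that*

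$$\|p(T)r\|\ge\tfrac15\|r\|$$

*for every polynomial $p$ with $p(1)=1$ and $\deg p\le cN/(m+\log N)$.*

*Proof.* Let $n=\lfloor c_2Nb\rfloor$ for a small absolute constant $c_2$, and note that $Nb\asymp N/(m+\log N)$. The case $n=0$ is trivial. We may therefore assume $Nb\geq1/c_2$.

*Location of eigenvalues.* We have $1/t=\lambda(\tau):=b/(1+b-\tau)$. This map sends the unit circle onto the circle $\mathcal C$ with diameter $[b/(2+b),1]$, whose radius is at least $\frac13$. Its derivative has modulus at most $1/b$ on the unit circle, and at most $4/b$ within distance $b/2$ of that circle.

By the Bernstein–Walsh inequality [13, Section 5.5], there is an absolute constant $C_W\geq1$ with the following property. A polynomial of degree at most $n$ that is bounded by one on a half circle is bounded by $C_W^n$ on the whole circle. Let $\theta=1/(4C_W)$.

Let $\mathcal W$ be the set of $N$th roots of unity $\omega\ne1$ with $|\omega-1|\le(1+2/\theta)b$. For $m\ge m_0$, Lemma 5.2 assigns to each $\omega\in\mathcal W$ an eigenvalue $\lambda_\omega$ and an eigenvector $g_\omega=g(1/\lambda_\omega)$.

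Every $\lambda\in\mathcal C$ lies within $2\pi/(Nb)$ of $\lambda(\omega)$ for some $N$th root of unity $\omega\ne1$. If $|\lambda|\ge\theta$, then $|\lambda(\omega)|\ge\theta/2$, and so $\omega\in\mathcal W$. Thus

$$\min_{\omega\in\mathcal W}|\lambda-\lambda_\omega|\le\frac7{Nb}\qquad\text{for all }\lambda\in\mathcal C\text{ with }|\lambda|\ge\theta. \tag{6.1}$$

*A sampling inequality.* Let $p\neq0$ have degree at most $n$. Put $\hat p(\lambda)=\lambda^np(\lambda)$ and $M=\max_{\mathcal C}|\hat p|$.

On the right half of $\mathcal C$ we have $|\lambda|\ge\frac12$, and hence $|p|\le2^nM$. Therefore $|p|\le(2C_W)^nM$ on $\mathcal C$. It follows that $M$ is attained at a point with $|\lambda|\ge\theta$.

Bernstein's inequality for derivatives gives $|\hat p^{(i)}|\le(6n)^iM$ on $\mathcal C$. By Taylor's formula and (6.1), some $\omega\in\mathcal W$ satisfies

$$|\hat p(\lambda_\omega)|\ge(2-e^{42c_2})M,\qquad|\lambda_\omega|^n\le e^{7c_2}.$$

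For small $c_2$ we conclude that $|p(1)|\le M\le2\max_\omega|p(\lambda_\omega)|$. By the Hahn–Banach theorem, there are weights $\gamma_\omega$ such that

$$\sum_\omega|\gamma_\omega|\le2,\qquad\sum_\omega\gamma_\omega\lambda_\omega^i=1\quad(0\le i\le n). \tag{6.2}$$

*The initial vector.* By Lemma 5.2, Lemma 4.2(b) and (4.4), the solution associated with $\omega$ has

$$\bar u_j(j)=\frac{1-\omega^j}{1-\omega}+O(1).$$

Its fluxes are $O(1)$. By (4.5)–(4.7), so are the numbers $D_j$ and the interface values of $\tilde U$. Since $|1-\omega|\le C/m$, the eigenvector $v_\omega=(1-\omega)g_\omega$ equals $1-\omega^j+O(1/m)$ in $L^2(\partial O_j)$.

Define

$$\mathcal M(v)=\frac1N\sum_{j<N}\int_{\Gamma_j^+}v,\qquad\text{so that}\qquad|\mathcal M(v)|\le N^{-1/2}\|v\|.$$

We have $\sum_j(1-\omega^j)=N$, $\sum_j|1-\omega^j|^2=2N$ and $|\partial O_j|\le1+\sqrt2$. Hence $\mathcal M(v_\omega)=1+O(1/m)$ and, for $m\ge m_0$,

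$$\|v_\omega/\mathcal M(v_\omega)\|\le\tfrac52\sqrt N.$$

Set $r=\operatorname{Re}\sum_\omega\gamma_\omega v_\omega/\mathcal M(v_\omega)$, so that $\|r\|\le5\sqrt N$. Since $T$ and $\mathcal M$ are real, (6.2) gives $\mathcal M(T^ir)=1$ for $0\le i\le n$. Thus $\mathcal M(p(T)r)=1$ whenever $\deg p\le n$ and $p(1)=1$. Consequently $\|p(T)r\|\ge\sqrt N\geq\|r\|/5$. ∎

For the converse, we form polynomials from the Taylor coefficients of a function that cancels the poles of the resolvent. This device is used for compact operators by Nevanlinna [12].

**Theorem 6.2 (Upper bound for GMRES).** *Consider any chain and any local coarse space of resolution $m\ge m_0$. For each $\varepsilon\in(0,1)$ there is a polynomial $p$ such that*

$$p(1)=1,\qquad\|p(T)\|\le\varepsilon,\qquad\deg p\le C\big(N/m+\log(N/\varepsilon)\big).$$

*Proof.* Let $|t|\le2$. By (4.5) and (4.7), solutions of (4.1) satisfy

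$$|F_{j+1}|\le(1+C/m)|F_j|+C\|f\|.$$

So all $|F_j|$ and $D_j$ are at most $CNe^{CN/m}(|\alpha|+\|f\|)$. We have $g=U\mp d_j$ on $\Gamma_j^\pm$. By (4.4)–(4.6), the solution operator of (4.1) therefore has norm at most $W=CN^3e^{CN/m}$.

Let $(g^f,z^f)$ solve (4.1) with $\alpha=0$. The combination $Z\cdot(g^f,z^f)-z^f\cdot(g(t),Z)$ has end value zero. Hence

$$L(t)\big(Zg^f-z^fg(t)\big)=Zf.$$

It follows that $Z(t)(I-tT)^{-1}=Z(t)L(t)^{-1}L(0)$ extends analytically to $|t|\le2$, with norm at most $CW^2$.

Write $Z(t)=\sum_iZ_it^i$ and $p_n(\lambda)=\sum_{i\le n}Z_i\lambda^{n-i}$. Then $p_n(T)$ is the $n$th Taylor coefficient of $Z(t)(I-tT)^{-1}$. Cauchy's estimates and $Z(1)=N$ give

$$\|p_n(T)\|\le CW^22^{-n},\qquad|p_n(1)-N|\le W2^{-n}.$$

Take $p=p_n/p_n(1)$ with $n=\lceil\log_2(CW^2/\varepsilon)\rceil$. ∎

For fixed $\varepsilon<\frac15$ and $\log N\le m\le N/\log N$, both bounds have order $N/m$.

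## 7. Conclusions

The exponential convergence of S2S on two rectangles does not extend to long chains with Lipschitz interfaces, even for the Laplacian. With Laplace–Beltrami coarse functions and $L^2$ restriction, the worst-case convergence factor has order $\log(1+N/m)+N/m^2$ above fixed thresholds. GMRES does not restore scalability, whereas one adapted coarse function per interface does.

These are worst-case results at the continuous level, for one smoothing step and decompositions without cross points. They do not cover the global or smoothed coarse spaces of [3], and they do not conflict with the experiments reported there. Whether a fixed number of local functions gives scalability in the presence of cross points is not settled here.

## 8. Appendix

The setting of [3] is a Euclidean domain with Dirichlet conditions on its whole boundary. We show that divergence occurs there as well.

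**Corollary 8.1 (Divergence on a rectangle).** *Let $m$, $N$ and the chain be as in Theorem 5.5. For an integer $M$, continue the interfaces periodically across $(0,N)\times(0,M)$, and impose Dirichlet conditions on the boundary of this rectangle. On each interface, use the first $2mM$ Dirichlet Laplace–Beltrami eigenfunctions $\sin(\pi ly/M)$, with $L^2$ restriction. Then $A_c$ is invertible. If $M$ is large enough in terms of $N$, $m$ and $\sigma$, the operator $T$ has an eigenvalue of modulus at least $cN/m^2$.*

*Proof.* The interfaces are even in $y$ and have period $1/k$, where $k=2m+1$. Odd reflection therefore identifies the method with the restriction to odd functions of a $2M$-periodic method. The coarse space of the latter is spanned by $e^{i\mu y}$ with $\mu\in(\pi/M)\mathbb Z$ and $|\mu|\le2\pi m$.

Let $X_\mu$ consist of the interface functions $e^{i\mu y}f$, where $f$ is continuous with period $1/k$. Equip it with the maximum norm. On $X_\mu$, the operator $G$ acts on $f$ through the compact operator

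$$G_\mu f(x,y)=\int e^{i\mu(y'-y)}f(x',y')\,d\mathfrak h^{(x,y)}(x',y').$$

Here $\mathfrak h^{(x,y)}$ is harmonic measure in the subdomain containing $(x,y)$, continued to all $y\in\mathbb R$, and $f$ is taken to be zero on $\{x=0\}$ and $\{x=N\}$. These strips have bounded width, so harmonic measure has exponential tails. Thus

$$\|G_\mu-G_0\|\le C|\mu|,\qquad|G_\mu f|\le G_0|f|.$$

For $|\mu|\le2\pi m$, the only coarse frequency in $\mu+2\pi k\mathbb Z$ is $\mu$. The coarse projection therefore acts on $f$ as the interfacewise mean $\Pi_0$. The coarse matrix splits into the blocks $I-\Pi_0G_\mu\Pi_0$.

The matrix $\Pi_0G_0\Pi_0$ is substochastic, and by Lemma 4.2 it does not have the eigenvalue one. By the Perron–Frobenius theorem, its spectral radius is below one. It dominates each $\Pi_0G_\mu\Pi_0$ entrywise in modulus, so all blocks are invertible.

As $\mu\to0$, the compact operators

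$$T_\mu=(I-\Pi_0G_\mu)^{-1}(I-\Pi_0)G_\mu$$

converge in norm to $T_0$. The eigenvector found in Theorem 5.5 is continuous and has period $1/k$. Its eigenvalue $\lambda_0$ is therefore a nonzero, and hence isolated, eigenvalue of $T_0$. For large $M$, the operator $T_{\pi/M}$ has an eigenvalue of modulus at least $|\lambda_0|/2$.

Reflection in $y$ commutes with the method and maps $X_{\pi/M}$ onto $X_{-\pi/M}$. These two spaces intersect trivially, so the odd part of the corresponding eigenvector is nonzero. This odd part is an eigenvector for the rectangle. It is Lipschitz and vanishes at $y=0$ and $y=M$, so it also belongs to the space $H^{1/2}_{00}$ used in [3]. ∎
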